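\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{open}[thm]{Open problem}

\newcommand{\PM}{\mathsf{P}}
\newcommand{\PiM}{\mathsf{\Pi}}
\newcommand{\EM}{\mathsf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\spn}{\operatorname{span}}

\title{Solidarity of Gibbs Samplers with repeated updates:\\ the cost of a long sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the random scan Gibbs sampler on $d$ coordinates has a spectral gap, then so does every deterministic sweep that visits all the coordinates. When repeated visits are allowed, the known guarantee for a sweep of $L$ updates is of order $1/L$. We ask how far it can be improved when $d$ is fixed and $L$ grows.

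We determine the possible gain in the exponent up to a factor of order $\log d$. For $d\ge4$, every sweep has gap at least $c_d\gamma L^{-1+2/(d-2)}$, where $\gamma$ is the random scan gap. For large $d$ and all large $L$, we construct a finite target and a reversible sweep with gap at most $L^{-1+C(\log d)/d}$, although the random scan and all $d!$ deterministic scans of that target have nearly optimal gaps.

We also treat infinite schedules in which every coordinate is updated within $O(t^\theta)$ steps of time $t$. For $d\ge 5$, a random scan gap implies convergence if $\theta\le\frac12+\frac1{2(d-3)}$. For large $d$, and a target on a product of Cantor sets, the implication fails at $\theta=\frac12+C(\log d)/d$.
\end{abstract}

\section{Introduction}

A Gibbs sampler explores a distribution $\pi$ on a product of $d$ spaces by redrawing one coordinate at a time from its conditional law. The random scan $\PM_{\rm RSG}$ picks the coordinate uniformly at random, and a deterministic scan $\PM_{\rm DSG}$ cycles through a fixed permutation. One may also update some coordinates many times between two updates of the others, for instance because they are cheaper. We call a word $w=(i_1,\dots,i_L)$ containing each of the letters $1,\dots,d$ a \emph{sweep} of length $L$. We write $\PM_w$ for the operator of one pass through it.

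\cite{CLM} proved the \emph{solidarity principle}: the random scan and the $d!$ deterministic scans either all have an $L^2(\pi)$ spectral gap or all lack one. \cite{MH} extended it to a class of samplers that includes all sweeps. On the quantitative side, Theorem~3.1 of \cite{GM} gives
\begin{equation}\label{eq:GM}
\gap(\PM_w)\ \ge\ \frac{\gap(\PM_{\rm RSG})}{16L},
\end{equation}
and they show that this order is attained when $L=d\to\infty$.

For fixed $d$ the factor $1/L$ looks wasteful. The gap is measured per sweep, and every update is a contraction. So \eqref{eq:GM} allows a sweep that does more work to achieve less. Our main result is that the exponent in \eqref{eq:GM} can be improved in every fixed dimension, but only by about $1/d$.

\begin{thm}\label{thm:main}
There are absolute constants $C,d_0$, and constants $c_d>0$ depending only on $d$, such that the following holds.
\begin{enumerate}[(i)]
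\item Let $d\ge4$. For every target and every sweep $w$ of length $L$,
\[
\gap(\PM_w)\ \ge\ 1-\|\PM_w-\PiM\|\ \ge\ c_d\,\gap(\PM_{\rm RSG})\,L^{-1+\frac{2}{d-2}}.
\]
\item Let $d\ge d_0$, $\varepsilon\in(0,1)$ and $L\ge L_0(d,\varepsilon)$. There is a target on a product of $d$ finite sets such that
\[
\gap(\PM_{\rm RSG})\ge\frac{1-\varepsilon}{d},\qquad
\gap(\PM_{\rm DSG})\ge1-\varepsilon\quad\text{for all $d!$ orders},
\]
and a sweep $w$ of length $L$ such that $\PM_w$ is reversible and
\[
\gap(\PM_w)\ \le\ L^{-1+C\frac{\log d}{d}}.
\]
\end{enumerate}
\end{thm}

For independent coordinates the two standard gaps are $1/d$ and $1$. Thus the standard scans in (ii) have nearly the gaps of a product measure, and they relax in $O(d)$ updates. The sweep $w$ has a relaxation time of almost $L$ passes, that is, almost $L^2$ updates. The finite sets in (ii) depend on $L$, and we do not bound their size.

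Let $\delta_d$ be the supremum of all $\delta$ with the following property: for every $\gamma>0$ there is $c>0$ such that $\gap(\PM_w)\ge cL^{-1+\delta}$ for all $L$, all sweeps of length $L$, and all $d$-coordinate targets with $\gap(\PM_{\rm RSG})\ge\gamma$. Theorem~\ref{thm:main}, with $\varepsilon=1/2$, gives the following at once.

\begin{cor}\label{cor:main}
For $d\ge d_0$ we have $\frac2{d-2}\le\delta_d\le C\frac{\log d}{d}$. In particular, $\delta_d=d^{-1+o(1)}$ as $d\to\infty$.
\end{cor}

We do not know whether the logarithm is needed.

\begin{open}\label{op}
Is $d\,\delta_d$ bounded?
\end{open}

The same exponent governs infinite non-periodic schedules. Suppose that every coordinate is updated within $O(t^\theta)$ steps of time $t$, and that the random scan has a gap. Then \eqref{eq:GM} yields convergence for $\theta\le1/2$. Theorem~\ref{thm:sched} shows that for large $d$ the critical value of $\theta$ lies between $\frac12+\frac1{2(d-3)}$ and $\frac12+C\frac{\log d}d$. Its counterexample lives on a product of Cantor sets and is not claimed to be $\pi$-irreducible. The samplers in Theorem~\ref{thm:main}(ii) are irreducible on the support of the target.

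Our main tool is Theorem~\ref{thm:geo}. It bounds from both sides the norm that a vector must lose when $L$ projections onto $k$ fixed subspaces turn it through a right angle. With $L$ different lines in a plane the loss is of order $1/L$. We show that $k$ subspaces achieve $L^{-1+O((\log k)/k)}$. The construction nests $r$ copies of a path of reflections inside one another. A direct implementation would raise the number $K$ of mirrors to $K^r$. The main step, Lemma~\ref{lem:power}, uses only $O(r\log K)$.

Several earlier results concern the effect of the update order. \cite{RR} and \cite{He} give examples in which different scans differ by powers of $d$. \cite{KJQ} and \cite{Kwon} compare random and deterministic scans for more general component-wise chains. Extra updates cannot delay mixing in monotone systems started from an extremal state \citep{PW}, but they can in other systems \citep{Holroyd}.

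The closest earlier work is on products of projections. For finitely many subspaces these converge weakly in any order \citep{AA}, and in norm when the waiting times are bounded \citep{Sakai}; see \cite{EM} for recent extensions. Sakai asked whether inequality \eqref{eq:sakai} below holds with a factor independent of $L$. The divergent products of \cite{Pas}, \cite{KM} and \cite{KP} show that it does not. \cite{Kop} proved that the analogue of a random scan gap forces convergence in every order for at most four subspaces, and does not for five. The special role of $d=4$ in Theorem~\ref{thm:main}(i) is a quantitative form of her result. These counterexamples come with no polynomial bound on the length of the words. We borrow from them the idea of making vectors linearly independent by a small perturbation, so that many subspaces become intersections of a few.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:gaps} proves Theorem~\ref{thm:geo} and then Theorem~\ref{thm:main}. Section~\ref{sec:sched} treats infinite schedules, and Section~\ref{sec:op} comments on Open problem~\ref{op}.

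\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. Subspaces are closed and projections are orthogonal. For a vector $v$, the functional $\langle v,\cdot\rangle$ is denoted by $v^*$. The letter $C$ stands for an absolute constant and $C_k$ for a constant depending only on $k$. Their values may change from line to line.

\medskip\noindent
\textbf{Gibbs samplers.} A target is a Borel probability measure $\pi$ on a product of $d$ Polish spaces. For $X\sim\pi$, the update of coordinate $i$ is $\PM_if=\Ex[f\mid X_{-i}]$. This is the projection of $L^2(\pi)$ onto the subspace $M_i$ of functions of $X_{-i}$. We put $\PiM f=\pi(f)$ and
\[
\PM_{\rm RSG}=\frac1d\sum_{i=1}^d\PM_i,\qquad \PM_w=\PM_{i_L}\cdots\PM_{i_1}\quad\text{for }w=(i_1,\dots,i_L).
\]
The operator $\PM_w$ maps the $\pi$-density of the initial law to the density after the updates $i_1,\dots,i_L$. We use the subscript $w$ in the same way for other families of projections.

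The spectral gap $\gap(\PM)$ is one minus the spectral radius of $\PM-\PiM$. It is at least $1-\|\PM-\PiM\|$, with equality if $\PM$ is self-adjoint. In particular,
\begin{equation}\label{eq:poincare}
\gap(\PM_{\rm RSG})\,\|f\|^2\le\frac1d\sum_{i=1}^d\dist(f,M_i)^2\qquad\text{if }\pi(f)=0.
\end{equation}

\noindent
\textbf{Geometry.} If each $x_t$ is a projection of $x_{t-1}$, then
\begin{equation}\label{eq:pyth}
\|x_0\|^2-\|x_L\|^2=\sum_{t=1}^L\|x_{t-1}-x_t\|^2\ \ge\ \frac1L\max_{s\le L}\|x_0-x_s\|^2 .
\end{equation}
Following \cite{BGM}, subspaces $N_i$, $i\in I$, have \emph{inclination} at least $1/\Lambda$ if
\[
\dist\Big(x,\bigcap_{i\in I}N_i\Big)\le\Lambda\max_{i\in I}\dist(x,N_i)\qquad\text{for all }x.
\]

\noindent
\textbf{Half-turns.} Let $x_0,\dots,x_L$ be a path in a finite-dimensional real Hilbert space with $\|x_0\|=1$ and $x_L=-x_0$. Its \emph{midpoints}, \emph{half-steps} and \emph{energy} are
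\[
m_t=\frac{x_{t-1}+x_t}2,\qquad a_t=\frac{x_{t-1}-x_t}2,\qquad E=\sum_{t=1}^L\|a_t\|^2 .
\]
Since $\sum_ta_t=x_0$, we always have $E\ge1/L$. The path is a \emph{half-turn with $K$ colours} if there is a map $c:[L]\to[K]$ such that
\[
\langle a_t,m_s\rangle=0\qquad\text{whenever }c(s)=c(t).
\]
Equivalently, each step is the reflection in one of $K$ fixed subspaces, the \emph{mirrors}. For the mirror of colour $i$ one may take $\spn\{m_s:c(s)=i\}$. The \emph{planar half-turn} consists of $L+1$ equally spaced points on a semicircle. It has $L$ colours and energy at most $\pi^2/(4L)$.

\medskip\noindent
\textbf{Gaussian spaces.} Let $(\xi(x))_{x\in H}$ be the centred Gaussian process with covariance $\langle x,y\rangle$ on a separable real Hilbert space $H$. For a subspace $N$ with projection $P$, let $\mathcal F_N=\sigma(\xi(x):x\in N)$. Since $\xi(x-Px)$ is independent of $\mathcal F_N$,
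\begin{equation}\label{eq:gauss}
\Ex\big[\exp(z\xi(x)-z^2\|x\|^2/2)\mid\mathcal F_N\big]=\exp(z\xi(Px)-z^2\|Px\|^2/2),\qquad z\in\mathbb C .
\end{equation}
This is the standard passage from projections to conditional expectations; see \cite{Janson}. For divergent products of conditional expectations see \cite{Kom}.

\section{Spectral gaps of long sweeps}\label{sec:gaps}

The geometric content of Theorem~\ref{thm:main} is the following pair of bounds.

\begin{thm}\label{thm:geo}
\begin{enumerate}[(i)]
\item Let $P_1,\dots,P_k$, $k\ge2$, be projections in a Hilbert space. For every word $w$ of length $L$ and every $x$,
\begin{equation}\label{eq:sakai}
\|x-P_wx\|^2\le C_k\,L^{1-2/k}\big(\|x\|^2-\|P_wx\|^2\big).
\end{equation}
\item There are absolute constants $C,k_0$ such that the following holds for $k\ge k_0$ and $L\ge L_0(k)$. Some finite-dimensional real Hilbert space carries projections $P_1,\dots,P_k$ and orthonormal vectors $u,v$ with
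\[
\langle P_wu,v\rangle\ \ge\ 1-L^{-1+C\frac{\log k}{k}}
\]
for a word $w$ of length $L$ that contains all $k$ letters.
\end{enumerate}
\end{thm}

Part (ii) rests on three lemmas about half-turns. The first allows well-conditioned intersections to be used as mirrors. Its proof combines the usual unitary dilation of a contraction with the device of computing and then uncomputing \citep{Bennett}.

\begin{lemma}\label{lem:inter}
Let $x_0,\dots,x_L$ be a path of energy $E$ from a unit vector to its negative, and let $N_1,\dots,N_k$ be subspaces. Suppose that for every $t$ there is a nonempty $I_t\subset[k]$ such that $(N_i)_{i\in I_t}$ has inclination at least $1/\Lambda$, and the intersection $\mathcal M_t=\bigcap_{i\in I_t}N_i$ satisfies
\[
m_t\in\mathcal M_t,\qquad a_t\perp\mathcal M_t .
\]
Put $R=k\lceil2k\Lambda^2\log(2L^2)\rceil$. Then there is a half-turn with $k+4$ colours, length at most $8RL$ and energy at most $30RE$.
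\end{lemma}

\begin{proof}
Since $a_t\perp m_t$, all $x_t$ are unit vectors and $\|a_t\|\le1$. Let $P_i$ project onto $N_i$ and put $Q_i=I-P_i$. The projections $P_i$, $i\in I_t$, preserve $\mathcal M_t^\perp$. By \eqref{eq:pyth} and the inclination bound, one pass through them multiplies the squared norm of any $x\in\mathcal M_t^\perp$ by at most $1-1/(k\Lambda^2)$. This is the argument of \cite{BGM} used in \cite{CLM}. Hence there is a word $w_t$ over $I_t$, of length at most $R$, with $\|P_{w_t}a_t\|\le1/(2L^2)$.

Take the direct sum of $R+1$ copies of the space, indexed by slots $0,\dots,R$, and identify the original space with slot $0$. We use the following $k+3$ reflections:
\begin{itemize}
\item $W_i(x,y,\dots)=(P_ix+Q_iy,\ Q_ix+P_iy,\dots)$ for $i\in[k]$, acting on slots $0$ and $1$;
\item two involutions of the slots $1,\dots,R$ whose product is the cyclic shift;
\item the map $Z$ that changes the sign of the slots $1,\dots,R$.
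\end{itemize}
Let $V_t$ apply $W_i$ and then the cyclic shift, for each letter $i$ of $w_t$ in turn. If the input lies in slot $0$, then slot $1$ is empty whenever some $W_i$ is applied. So slot $0$ of $V_ta_t$ is $P_{w_t}a_t$, and $U_t=V_t^{-1}ZV_t$ satisfies
\[
\|U_ta_t+a_t\|=2\|P_{w_t}a_t\|\le L^{-2}.
\]
The operator $U_t$ is a product of at most $6R+1$ of our reflections, and each of these fixes $m_t$. Therefore $\|U_tx_{t-1}-x_t\|\le L^{-2}$.

Apply $U_1,\dots,U_L$ to $x_0$, one reflection at a time. After each block $U_t$ the point is within $1/L$ of $x_t$. During block $t$ its distance from $m_t$ is constant and at most $\|a_t\|+1/L$, which bounds every half-step of the block. The last point is a unit vector within $1/L$ of $-x_0$. One more reflection, with a new colour, takes it to $-x_0$. Since $E\ge1/L$, the energy is at most $(6R+1)(2E+2/L)+L^{-2}\le30RE$.
\end{proof}

The next lemma is the main step. Nesting paths multiplies their energies, as it does the quantum Las Vegas cost of \cite{BY}. The difficulty is to keep the number of colours small.

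\begin{lemma}\label{lem:power}
There is an absolute constant $A\ge1$ with the following property. Let $r\ge2$ be an integer and let $L\ge2^r$. Suppose there is a half-turn with $K$ colours, length at most $L$ and energy at most $E$. Then there is a half-turn with
\[
\text{at most } 16r\lceil\log_2(2K+4)\rceil+4\ \text{ colours},\qquad
\text{length}\le L^{r+A},\qquad \text{energy}\le L^AE^r .
\]
\end{lemma}

\begin{proof}
We may assume $K\le L$. Put $b=\lceil\log_2(2K+4)\rceil$.

\smallskip\noindent\emph{Step 1: adding a clock.}
Add one idle step at the beginning and at least one at the end, all of one new colour. Do this so that the resulting half-turn $\bar x_0,\dots,\bar x_n$ has even length $n$ with $4\le n\le2L$. Adjoin new orthonormal vectors $f_0,\dots,f_{n-1},g_+,g_-$, and put $f_n=-f_0$ and $\eta=1/n$. In the enlarged space $H$ define
\[
x_t=\sqrt{1-3\eta^2}\;\bar x_t+\eta\,(f_t+s_t^+g_++s_t^-g_-),\qquad 0\le t\le n .
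\]
Here $s_t^+=1$ except that $s_n^+=-1$, and $s_t^-=-1$ except that $s_0^-=1$. These are unit vectors and $x_n=-x_0$. From now on $m_t,a_t$ refer to this path, and $e=x_0$.

Give steps $1$ and $n$ colours of their own. Colour every other step by its old colour and the parity of $t$. Two distinct steps of the same colour then involve disjoint sets of clock vectors, so we have a half-turn with at most $2K+4$ colours. We regard its colouring $c$ as a map into $\{0,1\}^b$. Its energy is at most $E+\eta^2(n/2+2)\le2E$. Also,
\begin{equation}\label{eq:ends}
\|a_1\|=\|a_n\|=\sqrt{3/2}\;\eta\le2\eta .
\end{equation}

The orthogonal map $S:f_{t-1}\mapsto f_t$ satisfies $S^n=-I$. As $n$ is even, its eigenvalues $\zeta$ satisfy $|1\pm\zeta|/2\ge\sin(\pi/2n)\ge1/n$. The clock components of $m_t$ and $a_t$ are $\frac\eta2(I\pm S)f_{t-1}$. So if $v_t=m_t$ for all $t$, or $v_t=a_t$ for all $t$, then
\[
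\Big\|\sum_t\alpha_tv_t\Big\|\ge n^{-2}\Big(\sum_t\alpha_t^2\Big)^{1/2}.
\]
In particular the $v_t$ are linearly independent. A linear map that sends them to vectors of norm at most $1$, and vanishes on their orthogonal complement, has norm at most $n^3$. We use this twice.

First, there are an operator $\Gamma$ and a functional $\varphi$, of norm at most $n^3$, with
\[
\Gamma m_t=a_t,\qquad \varphi(m_t)=1\qquad(t\in[n]).
\]
Second, write $V(J)=\spn\{v_t:t\in J\}$. If $J=J^1\cap\dots\cap J^b$, then
\begin{equation}\label{eq:bits}
\dist(x,V(J))\le2n^3\sum_{\beta=1}^b\dist(x,V(J^\beta)).
\end{equation}
To see this, let $T_D$ be the map $v_t\mapsto\mathbf 1_{\{t\in D\}}v_t$. Partition $[n]\setminus J$ into sets $D_\beta$ disjoint from $J^\beta$. Then $I-T_J=(I-T_{[n]})+\sum_\beta T_{D_\beta}$. The operator $T_{D_\beta}$ vanishes on $V(J^\beta)$, and so does the projection $I-T_{[n]}$. This proves \eqref{eq:bits}. The same proof applies after tensoring all the spaces with another Hilbert space.

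\smallskip\noindent\emph{Step 2: nesting.}
For words $\sigma\in[n]^j$ define vectors in $H^{\otimes j}$ by $a_\emptyset=1$, $m_\emptyset=0$ and
\[
a_{\sigma t}=a_\sigma\otimes a_t,\qquad m_{\sigma t}=m_\sigma\otimes e+a_\sigma\otimes m_t .
\]
Then
\begin{equation}\label{eq:startend}
m_{\sigma t}+a_{\sigma t}=m_\sigma\otimes e+a_\sigma\otimes x_{t-1},\qquad
m_{\sigma t}-a_{\sigma t}=m_\sigma\otimes e+a_\sigma\otimes x_t .
\end{equation}
Let step $\sigma$ lead from $m_\sigma+a_\sigma$ to $m_\sigma-a_\sigma$. By \eqref{eq:startend}, the steps $\sigma1,\dots,\sigma n$ form a path from $(m_\sigma+a_\sigma)\otimes e$ to $(m_\sigma-a_\sigma)\otimes e$. By induction, the steps $\sigma\in[n]^r$ in lexicographic order form a path from $e^{\otimes r}$ to $-e^{\otimes r}$. It has length $n^r$ and energy at most $(2E)^r$. Writing $\sigma|j$ for the first $j$ letters of $\sigma$, we have
\begin{equation}\label{eq:expand}
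m_\sigma=\sum_{j=1}^ra_{\sigma|(j-1)}\otimes m_{\sigma_j}\otimes e^{\otimes(r-j)} .
\end{equation}

\smallskip\noindent\emph{Step 3: recovering $m_{\sigma|j}$ from $m_\sigma$.}
Put $\chi_\pm=g_\pm^*/\eta$. Then $\chi_\pm(e)=1$, and $\chi_+(x_{t-1})=1$, $\chi_-(x_t)=-1$ for $t\in[n]$. The operators
\[
B^+=\eta^{-1}\sum_{t=1}^nm_tf_{t-1}^*,\qquad B^-=\eta^{-1}\sum_{t=1}^nm_tf_t^*
\]
have norm at most $n^2$ and satisfy $B^+x_{t-1}=B^-x_t=m_t$. In particular $B^+e=e-a_1$ and $B^-e=e-a_n$. Define operators on $H^{\otimes j}$ by $B_0^\pm=0$ and
\[
B_{j+1}^+=I\otimes B^++B_j^+\otimes(a_1\chi_+),\qquad
B_{j+1}^-=I\otimes B^-+B_j^-\otimes(a_n\chi_-).
\]
We claim that $B_j^\pm(m_\sigma\pm a_\sigma)=m_\sigma$ for all $\sigma\in[n]^j$. Indeed, by \eqref{eq:startend} and induction,
\[
B_{j+1}^+(m_{\sigma t}+a_{\sigma t})=m_\sigma\otimes(e-a_1)+a_\sigma\otimes m_t+B_j^+(m_\sigma+a_\sigma)\otimes a_1=m_{\sigma t},
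\]
and the other sign is the same with $a_n$ in place of $a_1$. By \eqref{eq:ends}, $\|B_{j+1}^\pm\|\le n^2+2\|B_j^\pm\|$, so $\|B_j^\pm\|\le2^jn^2$. The idle steps were added to obtain the factor $2$ here in place of a power of $n$.

For $0\le j<r$ define $\Theta_j^\pm:H^{\otimes r}\to H^{\otimes j}$ by
\[
\Theta_j^\pm=B_j^\pm\otimes\chi_\pm\otimes(e^*)^{\otimes(r-j-1)},
\]
and let $\Theta_r^\pm=I$. These operators have norm at most $2^rn^3$. For $\sigma\in[n]^r$ let $\kappa_i(\sigma)$ be the sign $-$ if $\sigma_i=n$, and $+$ otherwise or if $i>r$. For $t<n$ we have $\chi_+(m_t)=1$ and $\chi_+(a_t)=0$. For $t=n$ we have $\chi_-(m_t)=-1$ and $\chi_-(a_t)=0$. Thus, with the sign $\kappa_{j+1}(\sigma)$, the functionals in $\Theta^\pm_j$ turn \eqref{eq:expand} into $m_{\sigma|j}\pm a_{\sigma|j}$. Therefore
\begin{equation}\label{eq:read}
\Theta_j^{\kappa_{j+1}(\sigma)}m_\sigma=m_{\sigma|j}\qquad(0\le j\le r).
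\end{equation}

\smallskip\noindent\emph{Step 4: the subspaces.}
For $j\in[r]$ and $\beta\in[b]$, the \emph{$(j,\beta)$-tag} of $\sigma\in[n]^r$ is
\[
\big(\text{bit $\beta$ of }c(\sigma_j),\ \kappa_j(\sigma),\ \kappa_{j+1}(\sigma),\ \kappa_{j+2}(\sigma)\big).
\]
For each $(j,\beta)$ and each of the $16$ possible tags, take the span of all $m_\tau$ with that tag. This gives $16rb$ subspaces.

Fix $\sigma$. Let $N_{j,\beta}$ be the subspace that belongs to its $(j,\beta)$-tag. Put $J_j=\{t:c(t)=c(\sigma_j)\}$ and
\[
\mathcal M=\spn\{m_\tau:\tau\in J_1\times\dots\times J_r\}.
\]
Step $n$ has a colour of its own, so the colours determine the tags. Hence $m_\sigma\in\mathcal M\subset N_{j,\beta}$ for all $j,\beta$. By \eqref{eq:expand}, $a_\sigma\perp\mathcal M$, because $\langle a_{\sigma_j},m_{\tau_j}\rangle=0$ for every $j$. We shall prove that
\begin{equation}\label{eq:incl}
\dist(x,\mathcal M)\le(2^rn)^C\max_{j,\beta}\dist(x,N_{j,\beta})\qquad\text{for all }x\in H^{\otimes r}.
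\end{equation}
This also shows that $\mathcal M$ is the intersection of the $N_{j,\beta}$.

\smallskip\noindent\emph{Step 5: proof of \eqref{eq:incl}.}
Let $\epsilon$ be the maximum in \eqref{eq:incl}, and write $y\approx y'$ for $\|y-y'\|\le(2^rn)^C\epsilon$. In the inductions over $j$ below, errors are only added and passed through contractions, so $C$ remains absolute.

Put $\Theta_j=\Theta_j^{\kappa_{j+1}(\sigma)}$, and define linear functions of $x$ by
\[
y_j=\Theta_jx-\Theta_{j-1}x\otimes e,\qquad z_j=x-\Theta_jx\otimes e^{\otimes(r-j)} .
\]
Then $z_0=x$, $z_r=0$ and
\begin{equation}\label{eq:split}
z_{j-1}=y_j\otimes e^{\otimes(r-j)}+z_j .
\end{equation}
Let $\mathsf M_j$ and $\mathsf A_j$ act on the $j$th tensor factor as the projections onto $\spn\{m_t:t\in J_j\}$ and $\spn\{a_t:t\in J_j\}$. Then $\mathsf M_j\mathsf A_j=0$. Let $\Gamma$ and $\varphi$ act on the last factor of their argument.

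Suppose for a moment that $x=m_\tau$, where $\tau$ has the same $(j,\beta)$-tag as $\sigma$. Then \eqref{eq:read} and \eqref{eq:expand} give three facts:
\begin{itemize}
\item $y_j=a_{\tau|(j-1)}\otimes m_{\tau_j}$;
\item $z_j$ is a sum of product vectors whose $j$th factor is $a_{\tau_j}$;
\item if $j<r$, then $\Gamma y_j=a_{\tau|j}=\varphi y_{j+1}$.
\end{itemize}
In each of them, $c(\tau_j)$ agrees with $c(\sigma_j)$ in bit $\beta$. A general $x$ is within $\epsilon$ of a linear combination of such $m_\tau$, for every $\beta$. Apply \eqref{eq:bits} in the $j$th factor, with $J^\beta$ the set of steps whose colour agrees with $c(\sigma_j)$ in bit $\beta$. Together with the norm bounds on $\Theta_j,\Gamma,\varphi$, this yields
\begin{equation}\label{eq:tests}
\mathsf M_jy_j\approx y_j,\qquad \mathsf A_jz_j\approx z_j,\qquad \Gamma y_j\approx\varphi y_{j+1}\quad(\text{the last for }j<r).
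\end{equation}

By \eqref{eq:split} and \eqref{eq:tests}, we have $\mathsf A_jz_{j-1}\approx z_j$ and $\mathsf M_jz_{j-1}\approx y_j\otimes e^{\otimes(r-j)}$. Induction gives $z_j\approx\mathsf A_1\cdots\mathsf A_jx$, and then
\[
y_j\otimes e^{\otimes(r-j)}\approx\mathsf A_1\cdots\mathsf A_{j-1}\mathsf M_jx .
\]
The operator on the right is a projection. So $\tilde y_j=\mathsf A_1\cdots\mathsf A_{j-1}\mathsf M_jy_j$ satisfies $\tilde y_j\approx y_j$, and hence $\Gamma\tilde y_j\approx\varphi\tilde y_{j+1}$.

We now make the last relation exact. Put $h_0=0$ and
\[
h_j=\Gamma\tilde y_j-\varphi\tilde y_{j+1}+h_{j-1}\otimes a_{\sigma_j}\quad(j<r),\qquad
\hat y_j=\tilde y_j+h_{j-1}\otimes m_{\sigma_j}\quad(j\le r).
\]
Since $\|a_{\sigma_j}\|\le1$, we have $h_j\approx0$ and so $\hat y_j\approx y_j$. By construction $\Gamma\hat y_j=\varphi\hat y_{j+1}$, and $\hat y_j$ has the form
\[
\hat y_j=\sum_{\tau\in J_1\times\dots\times J_j}\alpha_\tau\;a_{\tau|(j-1)}\otimes m_{\tau_j}.
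\]
The vectors $a_\tau$, $\tau\in[n]^j$, are linearly independent. So $\Gamma\hat y_j=\varphi\hat y_{j+1}$ says that $\alpha_\tau=\sum_t\alpha_{\tau t}$. By \eqref{eq:split} and \eqref{eq:expand},
\[
x=\sum_{j=1}^ry_j\otimes e^{\otimes(r-j)}\approx\sum_{j=1}^r\hat y_j\otimes e^{\otimes(r-j)}=\sum_{\tau\in J_1\times\dots\times J_r}\alpha_\tau m_\tau\in\mathcal M .
\]
This proves \eqref{eq:incl}.

Finally, apply Lemma~\ref{lem:inter} to the path of Step 2, with $k=16rb$ and $\Lambda=(2^rn)^C$. Since $2^r\le L$, $n\le2L$ and $K\le L$, we have $R\le L^C$. The resulting half-turn has length at most $8R(2L)^r\le L^{r+A}$ and energy at most $30R(2E)^r\le L^AE^r$, for an absolute constant $A$.
\end{proof}

Each application of Lemma~\ref{lem:power} loses $O(1/r)$ in the exponent. Doubling $r$ at each level of a recursion makes these losses summable.

\begin{lemma}\label{lem:rec}
There is an absolute constant $r_0$ such that the following holds for all integers $r\ge r_0$ and all real $\lambda\ge r^3$. There is a half-turn with at most $r^5$ colours, length at most $\exp(\lambda)$ and energy at most $\exp(-(1-4A/r)\lambda)$. If $\lambda\ge16r^4$, then $100\,r\log_2r$ colours suffice.
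\end{lemma}

\begin{proof}
Take $r_0\ge A$ large. We use induction on $\lfloor\lambda\rfloor$, for all $r$ at once. Put $\lambda'=\lambda/(r+A)$, so that $r^2/2\le\lambda'\le\lambda-1$. We first find a half-turn of length at most $\exp(\lambda')$ and energy at most $\exp(-(1-2A/r)\lambda')$.

If $\lambda'\ge(2r)^3$, the induction hypothesis for $(2r,\lambda')$ provides one with $K\le(2r)^5$ colours. Otherwise take the planar half-turn of length $\lfloor\exp(\lambda')\rfloor$. Its energy is at most $5\exp(-\lambda')$, which is small enough because $2A\lambda'/r\ge r$. It has $K\le\exp(8r^3)$ colours.

Lemma~\ref{lem:power} now gives a half-turn of length at most $\exp((r+A)\lambda')=\exp(\lambda)$. The logarithm of its energy is at most
\[
A\lambda'-(r-2A)\lambda'=-\lambda+4A\lambda'\le-(1-4A/r)\lambda .
\]
It has at most $100\,r\log_2r$ colours in the first case, and at most $16r(12r^3+3)+4$ in the second. Both numbers are at most $r^5$. If $\lambda\ge16r^4$, the first case occurs.
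\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
\emph{(i)} Let $N_i$ be the range of $P_i$, and let $x=x_0,x_1,\dots,x_L$ be the successive projections. By \eqref{eq:pyth} and scaling we may assume $\sum_t\|x_{t-1}-x_t\|^2=1$. We use induction on $k$.

For $k=2$, delete immediate repetitions, so that the word alternates. Suppose it starts with the letter $1$. Apart from the first step and possibly the last, it applies $T=(P_1P_2P_1)^m$ to $x_1$. Since $0\le T\le I$, we have $(I-T)^2\le I-T^2$. Hence \eqref{eq:sakai} holds with $C_2=3$.

Let $k\ge3$ and put $\rho=L^{1/2-2/k}$. Call a time $t$ \emph{central} if $\dist(x_t,N_i)\le\rho$ for every $i$. If $s<t$ are central, then $x_s-x_t$ is within $2\rho$ of every $N_i$. Each increment is orthogonal to some $N_i$, so
\begin{equation}\label{eq:central}
\|x_s-x_t\|^2=\sum_{s<m\le t}\langle x_{m-1}-x_m,x_s-x_t\rangle\le2\rho\sqrt L=2L^{1-2/k}.
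\end{equation}

Suppose instead that $[s,t]$ contains no central time. Put $t_0=s$, and let $t_{j+1}$ be the first time in $(t_j,t]$ at which the distance from $x_{t_j}$ exceeds $\rho$, as long as there is one. Put $D_j=\|x_{t_{j+1}}-x_{t_j}\|$ and $L_j=t_{j+1}-t_j$. Let $E_j$ be the sum of the squared increments over this piece. The points strictly inside the piece lie within $\rho$ of $x_{t_j}$. As $t_j$ is not central, the steps leading to them omit some letter. Treating the last step separately, we get from the induction hypothesis
\[
D_j^2\le C_kL_j^{\,a}E_j,\qquad a=1-\frac2{k-1}.
\]
Raise this to the power $1/(1+a)$, sum over $j$ and apply H\"older's inequality:
\[
\sum_jD_j^{\frac{k-1}{k-2}}\le C_k\sum_jL_j^{\frac a{1+a}}E_j^{\frac1{1+a}}\le C_kL^{\frac{k-3}{2(k-2)}}.
\]
Since $D_j>\rho$, it follows that
\begin{equation}\label{eq:noncentral}
\|x_s-x_t\|\le\rho+\sum_jD_j\le\rho+C_k\,\rho^{-\frac1{k-2}}L^{\frac{k-3}{2(k-2)}}\le C_kL^{1/2-1/k}.
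\end{equation}
If there is no central time, this finishes the proof. Otherwise use \eqref{eq:central} between the first and last central times, and \eqref{eq:noncentral} before and after them. The two connecting steps have length at most $1$.

\smallskip\noindent
\emph{(ii)} We first convert a half-turn $x_0,\dots,x_n$ of energy $E$ into a product of projections. Let $P_{(t)}$ project onto the mirror of step $t$, and put $Q_{(t)}=I-P_{(t)}$. Define $y_0=x_0$, $y_t=P_{(t)}y_{t-1}$ and $z_t=x_t-y_t$. Then $z_t=P_{(t)}z_{t-1}-a_t$, and the two terms are orthogonal. Hence
\[
\|z_n\|^2+\sum_t\|Q_{(t)}z_{t-1}\|^2=E .
\]
Also $Q_{(t)}y_{t-1}=a_t-Q_{(t)}z_{t-1}$ and $z_n=-x_0-y_n$. By \eqref{eq:pyth},
\[
2+2\langle x_0,y_n\rangle=\|z_n\|^2+1-\|y_n\|^2\le\|z_n\|^2+2E+2\sum_t\|Q_{(t)}z_{t-1}\|^2\le4E .
\]
Adjoin a new orthogonal unit vector $f$ to the space and to every mirror. Put $u=(f+x_0)/\sqrt2$ and $v=(f-x_0)/\sqrt2$. These are orthonormal, and the word $w$ of colours satisfies
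\begin{equation}\label{eq:shadow}
\langle P_wu,v\rangle=\tfrac12\big(1-\langle x_0,y_n\rangle\big)\ge1-E .
\end{equation}

Let $r$ be the largest integer with $100\,r\log_2r\le k$. For large $k$ we have $r\ge r_0$ and $1/r\le C(\log k)/k$. For large $L$, Lemma~\ref{lem:rec} with $\lambda=\log(L-k)$ gives a half-turn with at most $k$ colours and $E\le L^{-1+8A/r}$. Assign the identity projection to each unused letter and append these letters to $w$. Then repeat the last letter until the length is $L$.
\end{proof}

To obtain a Gibbs sampler we must turn arbitrary conditional expectations into coordinate updates, without creating new slow modes. The next lemma does this by additive secret sharing.

\begin{lemma}\label{lem:embed}
Let $d\ge3$, let $q$ be an odd prime, and let $\mathbb B=\mathbb F_q^J$ with $J$ finite or countable. Let $Y=(Y_1,\dots,Y_d)$ be a random element of $\mathbb B^d$ such that $Y_1$ and $Y_d$ are independent. Then $Y$ can be realized as a function of a random vector $X=(X_1,\dots,X_d)$, with each $X_j$ in $\mathbb B^{2(d-1)}$, whose law $\pi$ has the following properties.
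\begin{enumerate}[(a)]
\item On the space $L^2(Y)$ of functions of $Y$, we have $\PM_j=\Ex[\,\cdot\mid Y_j]$.
\item On $L^2(Y)^\perp$, every deterministic scan satisfies $\|\PM_{\rm DSG}^2\|\le q^{-1/2}$.
\item $\gap(\PM_{\rm RSG})\ge(1-q^{-1/2})/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_d$ be uniform on $\mathbb B$, independent of each other and of $Y$. Put
\[
Z_i=(U_i,\ U_i^2+Y_i)\in G=\mathbb B^2,
\]
where the square is taken coordinatewise. Then $Z_i$ determines $Y_i$. A quadratic Gauss sum over $\mathbb F_q$ has modulus $\sqrt q$, and a nontrivial linear sum vanishes. So for every nontrivial character $\psi$ of $G$,
\begin{equation}\label{eq:sum}
\big|\Ex[\psi(Z_i)\mid Y,(Z_l)_{l\ne i}]\big|\le q^{-1/2}.
\end{equation}
Given $Z$, and independently for each $i$, draw shares $(S_{ji})_{j\ne i}$ in $G$ uniformly subject to $\sum_{j\ne i}S_{ji}=Z_i$. Put $X_j=(S_{ji})_{i\ne j}$.

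The vector $X_{-j}$ contains all shares of $Z_j$, and all but one share of every other $Z_i$. So it determines $Z_j$, and its conditional law given $Z$ depends only on $Z_j$. Hence $\PM_jg(Z)=\Ex[g(Z)\mid Z_j]$, which implies (a). In particular, $L^2(Y)$ and $L^2(Z)\ominus L^2(Y)$ are invariant under all $\PM_j$. On the second space, the range of $\PM_j$ consists of functions of $Z_j$ with conditional mean zero given $Y$. The $Z_j$ are independent given $Y$, so $\PM_j\PM_{j'}=0$ there for all $j\ne j'$.

We pass to complex scalars. For a character $\psi(X)=\prod_{j\ne i}\psi_{ji}(S_{ji})$, let $\mathcal H_\psi=\psi(X)L^2(Z)$. These spaces span $L^2(\pi)$, and any two are equal or orthogonal. The function
\[
\psi^{(j)}=\psi(X)\prod_{i\ne j}\overline{\psi_{ji}(Z_i)}
\]
does not depend on $X_j$. So $\PM_j$ preserves $\mathcal H_\psi$, and its range there consists of the functions $\psi^{(j)}g(Z_j)$.

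Fix a deterministic scan and regard its order as cyclic. If $\mathcal H_\psi\ne L^2(Z)$, then for some $i$ the characters $\psi_{ji}$, $j\ne i$, are not all equal. Deleting $i$ from the cycle leaves a path. So there are neighbours $j,j'\ne i$ in the cycle with $\psi_{ji}\ne\psi_{j'i}$. In the inner product of $\psi^{(j)}g(Z_j)$ and $\psi^{(j')}g'(Z_{j'})$, the integrand is a function of $Z$. It contains $Z_i$ only through the nontrivial character $\overline{\psi_{ji}}\psi_{j'i}$. By \eqref{eq:sum}, $\|\PM_j\PM_{j'}\|\le q^{-1/2}$ on $\mathcal H_\psi$.

Thus $L^2(Y)^\perp$ is an orthogonal sum of invariant subspaces, on each of which two cyclic neighbours satisfy $\|\PM_j\PM_{j'}\|\le q^{-1/2}$. This product or its adjoint is a factor of $\PM_{\rm DSG}^2$, which proves (b). On the mean-zero part of $L^2(Y)$ we have $\PM_1\PM_d=0$. Any two projections satisfy $\|P+P'\|\le1+\|PP'\|$. So $\|\sum_j\PM_j\|\le d-1+q^{-1/2}$ on all mean-zero functions, which proves (c).
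\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)} Let $\pi(f_0)=0$ and $\|f_0\|=1$. Put $f_t=\PM_{i_t}f_{t-1}$ and $\Delta=1-\|f_L\|^2$. Choose a shortest block $i_s,\dots,i_t$ of $w$ that contains all $d$ letters. Its first and last letters each occur in it only once, so its interior uses $d-2$ letters. By Theorem~\ref{thm:geo}(i), with the last step treated separately,
\[
\|f_m-f_s\|^2\le C_dL^{1-\frac2{d-2}}\Delta\qquad(s\le m\le t).
\]
Every $M_i$ contains one of these $f_m$. Since $\|f_s\|^2\ge1-\Delta$, inequality \eqref{eq:poincare} gives
\[
\gap(\PM_{\rm RSG})(1-\Delta)\le C_dL^{1-\frac2{d-2}}\Delta .
\]
The claim follows because $\gap(\PM_{\rm RSG})\le1$ and $1-\|f_L\|\ge\Delta/2$.

\smallskip\noindent
\emph{(ii)} Apply Theorem~\ref{thm:geo}(ii) with $k=d-2$ and length $L'=\lfloor(L-3)/2\rfloor$. Name the letters $2,\dots,d-1$ and the word $w'$. Then $\langle P_{w'}u,v\rangle\ge1-D$, where $D=(L')^{-1+C(\log k)/k}$.

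Call a word over these letters \emph{short} if its length is at most $k$. Apply a short word $s$ to $u$ and then project onto $\mathbb Rv$. The result is at distance at least $1$ from $u$. By \eqref{eq:pyth}, $\langle P_su,v\rangle^2\le1-1/(k+1)$. Now replace the space, the projections and $u,v$ by their $m$th tensor powers, for a suitable $m=m(d,\varepsilon)$. We obtain
\begin{equation}\label{eq:amplified}
\langle P_{w'}u,v\rangle\ge1-mD,\qquad|\langle P_su,v\rangle|\le\varepsilon/2\quad\text{for all short }s .
\end{equation}

Let $N_1=\mathbb Ru$ and $N_d=\mathbb Rv$, and let $N_j$ be the range of $P_j$ for $1<j<d$. On the associated Gaussian space put $\EM_j=\Ex[\,\cdot\mid\mathcal F_{N_j}]$. By \eqref{eq:gauss}, $\EM_d\EM_s\EM_1$ maps the $l$th Hermite polynomial of $\xi(u)$ to $\langle P_su,v\rangle^l$ times that of $\xi(v)$. So its norm on mean-zero functions is $|\langle P_su,v\rangle|$, for every word $s$.

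We replace each $\mathcal F_{N_j}$ by a finite subfield, with conditional expectation $\tilde\EM_j$. Along an increasing sequence of finite subfields that generates $\mathcal F_{N_j}$, we have $\tilde\EM_j\to\EM_j$ strongly. First fix the subfields for $j=1,d$, fine enough that $\tilde\EM_d\EM_{w'}\tilde\EM_1$ has norm greater than $1-2mD$ on mean-zero functions. This does not increase the norms for short words. Now $\tilde\EM_1$ has finite rank. So as the other subfields are refined, $\tilde\EM_d\tilde\EM_s\tilde\EM_1\to\tilde\EM_d\EM_s\tilde\EM_1$ in norm for every word $s$. By \eqref{eq:amplified}, we can choose them so that, on mean-zero functions,
\begin{equation}\label{eq:discrete}
\|\tilde\EM_d\tilde\EM_{w'}\tilde\EM_1\|\ge1-2mD,\qquad
\|\tilde\EM_d\tilde\EM_s\tilde\EM_1\|\le\varepsilon\quad\text{for all short }s .
\end{equation}

Take a prime $q\ge\max(3,\varepsilon^{-4})$ that exceeds the number of atoms of each subfield. Let $Y_j\in\mathbb F_q$ label the atoms of the $j$th subfield. Since $u\perp v$, the variables $Y_1$ and $Y_d$ are independent. Lemma~\ref{lem:embed} gives a finite target with $\gap(\PM_{\rm RSG})\ge(1-\varepsilon)/d$.

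Every deterministic scan has a factor $\PM_d\PM_s\PM_1$ with $s$ short, or the adjoint of one. By \eqref{eq:discrete}, the scan has norm at most $\varepsilon$ on the mean-zero part of $L^2(Y)$. With Lemma~\ref{lem:embed}(b), this gives $\|(\PM_{\rm DSG}-\PiM)^2\|\le\varepsilon^2$. So $\gap(\PM_{\rm DSG})\ge1-\varepsilon$.

Let $w$ consist of the letter $1$, then $w'$, then $d$, then $w'$ reversed, then $1$. Repeat the last letter if necessary to reach length $L$. Then $\PM_w=T^*T$ with $T=\PM_d\PM_{w'}\PM_1$. So $\PM_w$ is reversible, and
\[
\gap(\PM_w)=1-\|T-\PiM\|^2\le4mD .
\]
After enlarging $C$, the right-hand side is at most $L^{-1+C(\log d)/d}$ for $L\ge L_0(d,\varepsilon)$.
\end{proof}

\section{Non-periodic schedules for Gibbs Samplers}\label{sec:sched}

A \emph{schedule} is a deterministic sequence $i_1,i_2,\dots$ in $[d]$. Call it \emph{$\theta$-recurrent} if there is a constant $R$ such that, for every $t\ge1$, all $d$ letters occur among the $i_s$ with $t<s\le t+Rt^\theta$.

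\begin{thm}\label{thm:sched}
\begin{enumerate}[(i)]
\item Let $d\ge5$ and $\theta\le\frac12+\frac1{2(d-3)}$. If $\gap(\PM_{\rm RSG})>0$, then every $\theta$-recurrent schedule satisfies $\|\PM_{i_t}\cdots\PM_{i_1}-\PiM\|\to0$. Hence the sampler converges to $\pi$ in total variation from every initial law $\nu\ll\pi$.
\item There are absolute constants $C,d_0$ such that the following holds for $d\ge d_0$ and $\theta=\frac12+C\frac{\log d}d$. There are a target on a product of $d$ Cantor sets with $\gap(\PM_{\rm RSG})\ge1/(2d)$, an initial law $\nu\le2\pi$, and a $\theta$-recurrent schedule, for which the total variation distance to $\pi$ stays bounded away from zero.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{(i)} Put $a=1-2/(d-2)$. We may assume that $\theta$ has its largest allowed value, which is $1/(1+a)$. Let $t_1=1$ and $t_{n+1}=t_n+\lceil Rt_n^\theta\rceil$. Then $t_n=O(n^{1/(1-\theta)})$. The letters at the times in $(t_n,t_{n+1}]$ form a sweep of length $L_n=O(n^{\theta/(1-\theta)})=O(n^{1/a})$. So $\sum_nL_n^{-a}=\infty$, and Theorem~\ref{thm:main}(i) gives convergence in norm. Convergence in total variation follows by approximating $d\nu/d\pi$ in $L^1(\pi)$ by bounded densities.

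\smallskip\noindent
\emph{(ii)} As in \cite{Pas} and \cite{Kop}, we move a vector along an orthonormal sequence. Put $k=\lfloor(d-2)/2\rfloor$ and $\alpha=1-C(\log k)/k$, with $C$ from Theorem~\ref{thm:geo}(ii). For large $d$ we have $\alpha\ge1/2$. Let $p=(1+1/d)/\alpha$ and $L_n=\lceil(n+n_0)^p\rceil$. Choose $n_0$ so that $L_1\ge L_0(k)$ and $\sum_nL_n^{-\alpha}\le1/2$.

For each $n$, Theorem~\ref{thm:geo}(ii) gives a space $H_n$, subspaces $N_{n,1},\dots,N_{n,k}$, an orthonormal pair and a word $w_n$ of length $L_n$. Identify the pair with $(u_n,u_{n+1})$, where $(u_n)$ is a fixed orthonormal sequence. Place the remainders $H_n\ominus\spn\{u_n,u_{n+1}\}$ orthogonally to each other and to all $u_m$. In the resulting space $H$, the $H_n$ with $n$ of the same parity are mutually orthogonal. Take the $2k+2$ subspaces
\[
N_1=\bigoplus_{n\text{ odd}}\mathbb Ru_n,\qquad N_d=\bigoplus_{n\text{ even}}\mathbb Ru_n,\qquad
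\bigoplus_{n\text{ odd}}N_{n,i},\quad\bigoplus_{n\text{ even}}N_{n,i}\quad(i\in[k]).
\]
If $d$ is odd, add $H$ itself. Number the subspaces other than $N_1,N_d$ as $N_2,\dots,N_{d-1}$.

Round $n$ of the schedule runs $w_n$ on the $k$ subspaces that have the parity of $n$. It then uses whichever of $N_1,N_d$ contains $u_{n+1}$, and finally $H$ if $d$ is odd. Any two consecutive rounds contain all $d$ letters. Round $n$ has length $O(n^p)$ and starts at a time of order $n^{p+1}$. So the schedule is $\frac p{p+1}$-recurrent, and
\[
\frac p{p+1}\le\frac12+\frac{p-1}4\le\frac12+C\frac{\log d}d .
\]
The projections of round $n$ map $u_n$ to $\tau_nu_{n+1}$, with $\tau_n\ge1-L_n^{-\alpha}$. So the successive projections $x_t$ of $x_0=u_1$ satisfy $1/2\le\|x_t\|\le1$ for all $t$.

On the Gaussian space over $H$, let $Y_j\in\mathbb F_5^{\mathbb N}$ list the indicators of countably many events that generate $\mathcal F_{N_j}$ up to null sets. Since $N_1\perp N_d$, Lemma~\ref{lem:embed} applies with $q=5$. It gives a target with $\gap(\PM_{\rm RSG})\ge1/(2d)$. Let $\nu$ have density $1+\sin\xi(u_1)$, which is a function of $Y_1$. By \eqref{eq:gauss} and Lemma~\ref{lem:embed}(a), the density after $t$ updates is
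\[
1+\exp\big(-(1-\|x_t\|^2)/2\big)\sin\xi(x_t).
\]
The variance of $\xi(x_t)$ lies in $[1/4,1]$. So the $L^1(\pi)$ distance from this density to $1$ is bounded below uniformly in $t$.
\end{proof}

\section{On Open problem~\ref{op}}\label{sec:op}

The logarithm in Corollary~\ref{cor:main} has a single source. Step 4 of Lemma~\ref{lem:power} spends about $\log K$ subspaces on each of the $r$ levels to name a colour of the input half-turn.

A better input cannot remove it. Suppose that half-turns with $K\ge2$ colours, length at most $L$ and energy $E\le L^{-1+\delta}$ exist for arbitrarily large $L$, where $\delta<1$. By \eqref{eq:shadow}, they give $\|u-P_wu\|\ge1-E$ and $1-\|P_wu\|^2\le2E$. Then \eqref{eq:sakai} forces $K\ge2/\delta$. An input that loses only $O(1/r)$ in the exponent therefore needs at least a constant multiple of $r$ colours, and Step 4 then uses at least a constant multiple of $r\log r$ subspaces.

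A positive answer would thus need an encoding different from that of Step 4. A negative answer would follow if the gain $2/k$ in \eqref{eq:sakai} could be improved by an unbounded factor. We have not determined the exact value of $\delta_d$ for any $d\ge5$.

\end{document}
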